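# Stability Margins of LPV Systems with One Rate-Bounded Gain: Unbounded Conservatism and Inapproximability

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper studies how closely the stability margin of a linear parameter-varying system can be certified when the parameter has a bounded rate. The system is a single-input single-output plant of order $n$ in feedback with one real gain. Its margin is the largest factor by which the bounds on the gain and on its rate can be scaled together. In continuous time, for every finite positive rate, we construct fourth-order plants on which quadratic Lyapunov functions with arbitrary parameter dependence underestimate the margin by an arbitrarily large factor. For binary-coded data, we also prove that approximating the margin within any factor $2^{\mathrm{poly}(n)}$ is NP-hard. Both results extend to discrete time, the first for sufficiently small rates and the second with the rate as part of the input. In contrast, for continuous-time negative imaginary plants of relative degree at least two, the affine partial-convexity test is within a factor $96(n+5)^2$ of the margin at every positive rate.

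## I. Introduction

Rate bounds are used in the analysis of *linear parameter-varying* (LPV) systems to reduce conservatism. The usual way to exploit them is a Lyapunov function $x^\top\mathcal K(p)x$. Gahinet, Apkarian and Chilali [1] took $\mathcal K$ affine and obtained finitely many *linear matrix inequalities* (LMIs) by a partial-convexity argument. Cox, Weiland and Tóth [2] gave a common treatment of the *continuous-time* (CT) and *discrete-time* (DT) cases. Other tests use 1) slack variables [3]; 2) higher-degree dependence on $p$ [4]; 3) polynomial relaxations [5]; or 4) gridding [6]. As noted in [2], little can be said in general about the conservatism of such tests, and they are compared on examples.

Qualitative limits are known. Parameter-dependent norms characterize stability exactly [7], whereas quadratic functions can fail under arbitrary switching [8]. Megretski [9] asked how large the loss is for one gain without a rate bound. Stability analysis with many parameters or modes is NP-hard [10]–[12], and so is approximating the margin for many constant real parameters [13]. To our knowledge, it has remained open whether one rate-bounded gain can be analyzed with a bounded loss, by Lyapunov functions or by any efficient method.

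More precisely, we prove three results for one gain with a rank-one coefficient.

1. In order four, the loss of *all* functions $x^\top\mathcal K(p)x$ is unbounded. This holds at every finite positive rate in CT and at small rates in DT (Theorem 1).
2. Unless P = NP, no polynomial-time method guarantees even an exponential factor. This holds at a fixed rate in CT, and with the rate as part of the input in DT (Theorem 2).
3. For CT negative imaginary plants of relative degree at least two, the LMIs of [1], [2] lose at most $O(n^2)$, uniformly over all positive rates (Theorem 3). This class contains passive structures with one varying spring.

The obstruction comes from the rate bound itself. For a constant gain, parameter-dependent quadratic functions lose nothing. For an arbitrarily fast gain in CT, one LMI loses at most $O(n^2)$, as the proof of Theorem 3 also shows.

Sections II and III define the systems and the margins. Section IV gives the main construction and Theorem 1. Section V treats complexity, and Section VI proves the guarantee. Examples and conclusions follow in Sections VII and VIII.

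## II. Linear parameter-varying systems

### A. State-space representation

Let $\mathcal A(p)=A+p\,bc^\top$ with $A\in\mathbb R^{n\times n}$ and $b,c\in\mathbb R^n$. We consider

$$\dot x(t)=\mathcal A(p(t))x(t)\quad\text{(CT)},\qquad x(t+1)=\mathcal A(p(t))x(t)\quad\text{(DT)}.\tag{1}$$

This is the plant $G(s)=c^\top(sI-A)^{-1}b$ in feedback with the gain $p$. The gain satisfies:

**A1** $\;p$ is real, $|p(t)|\le\rho$, and $|p(t)-p(t')|\le\rho\nu|t-t'|$ for all $t,t'$.

The set of these signals is $\mathcal P(\rho,\nu)$. For $\nu=\infty$ it consists of all measurable signals bounded by $\rho$. Decreasing $\rho$ tightens both the range and the rate.

### B. Notation

The imaginary unit is $i$, and $^*$ denotes the adjoint. A stable transfer function also denotes its convolution operator. For signals, $\|\cdot\|$ is the $L_2$ norm and $\|\cdot\|_\infty$ is the supremum norm. We identify $\mathbb C^k$ with $\mathbb R^{2k}$, so that adjoints become transposes and semidefiniteness is preserved.

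## III. Stability margins

**Definition 1 (Exact margin).** System (1) is *stable on* $\mathcal P(\rho,\nu)$ if its solutions decay exponentially, uniformly over $p\in\mathcal P(\rho,\nu)$. The supremum of such $\rho$ is $\rho_\star(\nu)$.

**Definition 2 (Quadratic margin).** $\rho_{\rm Q}(\nu)$ is the supremum of all $\rho$ with the following property. There are $\alpha>0$ and a bounded, uniformly positive definite function $\mathcal K$ on $[-\rho,\rho]$ such that $e^{\alpha t}x(t)^\top\mathcal K(p(t))x(t)$ is nonincreasing along (1) for all $p\in\mathcal P(\rho,\nu)$.

No structure or continuity is imposed on $\mathcal K$. Hence $\rho_{\rm Q}$ bounds the result of every test that produces such a function, whichever relaxation it uses.

**Definition 3 (Affine margin, CT).** Let $A$ be Hurwitz. Then $\rho_{\rm A}(\nu)$ is the supremum of all $\rho$ for which some symmetric $\mathcal K(p)=K_0+pK_1$ satisfies

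$$\mathcal A(u)^\top\mathcal K(u)+\mathcal K(u)\mathcal A(u)+vK_1\prec0,\qquad cb^\top K_1+K_1bc^\top\succeq0\tag{2}$$

for $u=\pm\rho$ and $v=\pm\rho\nu$. For $\nu=\infty$, all terms with $K_1$ are omitted.

Conditions (2) are the test of [1] and the CT case of [2, Thm. 4] with a small decay rate. We have $\rho_{\rm A}\le\rho_{\rm Q}\le\rho_\star$. Solving a Lyapunov equation for each constant $p$ gives $\rho_{\rm Q}(0)=\rho_\star(0)$.

Multiplying $b$ by $a>0$ divides the margins by $a$. In CT, multiplying both $A$ and $b$ by $a$ turns the margins at rate $\nu$ into those at rate $a\nu$.

## IV. Conservatism of parameter-dependent Lyapunov functions

### A. Plants with a prescribed growth rate

Let $H(s)=c_H^\top(sI-F)^{-1}b_H$ have *complex* coefficients. Assume that, for some $C_0\ge1$,

$$\|F\|,\ \|b_H\|,\ \|c_H\|\le C_0,\qquad \|e^{Ft}\|\le C_0e^{-t/C_0}\quad(t\ge0).$$

For a real signal $p$, and with $H$ initially at rest, define $w_p$ and $J_p$ by

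$$w_p=p\,(1+Hw_p),\qquad J_p(t)=\int_0^t\operatorname{Im}w_p(\tau)\,d\tau.\tag{3}$$

We build a real system (1) whose growth is governed by $J_p$. To do so, we add a weakly coupled mode to $H$ and shift both to a high frequency $\Omega$. For $r,\gamma>0$, put

$$\beta=\begin{bmatrix}-ir\\ b_H\end{bmatrix},\quad \kappa=\begin{bmatrix}1\\ c_H\end{bmatrix},\quad M_0=\begin{bmatrix}0&0\\0&F\end{bmatrix},\quad M(p)=M_0-\gamma I+p\beta\kappa^\top,\tag{4}$$

and consider

$$\dot x=(M_0-\gamma I+i\Omega I)x+2p\,\beta\operatorname{Re}(\kappa^\top x).\tag{5}$$

In real coordinates, (5) has the form (1) with $A$ Hurwitz. Its Euler discretization with step $h$ is the DT system (1) with data $(I+hA,hb,c)$. The DT class $\mathcal P(\rho,h\nu)$ consists exactly of the samples $p(jh)$ of the CT class $\mathcal P(\rho,\nu)$.

**Lemma 1 (Growth estimate).** There is $C_1\ge1$, given by a fixed polynomial in $C_0$, with the following property. Let

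$$r\le1/C_1,\qquad \gamma\le1,\qquad L\ge1,\qquad \Omega\ge L/r^2,\qquad 0<h\le r^2/\Omega^2,$$

and let $p$ be $L$-Lipschitz with $|p|\le1/C_1$. Let $\Phi_p(t)$ be the transition matrix over $[0,t]$ of (5) or, for $t\in h\mathbb Z$, of its Euler discretization. Then

$$\big|\log\|\Phi_p(t)\|-rJ_p(t)+\gamma t\big|\le C_1(1+r^2t).\tag{6}$$

Moreover, in CT and for fixed $r,\gamma,p,t$, the map $e^{-i\Omega t}\Phi_p(t)$ converges as $\Omega\to\infty$ to the transition matrix of $\dot\xi=M(p)\xi$.

*Proof:* See the Appendix. □

We apply the lemma with $\gamma=r\varepsilon$, $0<\varepsilon\le1$ and $r\le\varepsilon/(2C_1)$. For signals covered by the lemma, (6) then gives:

- **(S)** If $J_p(t)$ is bounded above uniformly in $t$ and in $p\in\mathcal P(\rho,\nu)$, the system is stable on that class.
- **(U)** If $\liminf_{t\to\infty}J_p(t)/t\ge2\varepsilon$, then $\Phi_p$ is unbounded.

### B. The fourth-order case

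**Theorem 1 (Unbounded conservatism).** Let $R>1$. For every $\nu\in(0,\infty)$ there is a CT system (1) of order four with

$$\rho_\star(\nu)\ge1,\qquad\rho_{\rm Q}(\nu)\le1/R.$$

The same holds in DT for every $\nu>0$ below a threshold that depends on $R$.

*Proof:* Take $H(s)=\chi/(s+1)$ with $\chi=1-i$, realized by $F=-1$, $b_H=\chi$, $c_H=1$. We i) bound $J_p$; ii) construct an obstruction to quadratic functions; and iii) transfer it to (5).

*Part i.* Write $Hw_p=\chi y$. Then $\dot y=-y+w_p$ and $w_p=p(1+\chi y)$. If $|p|\le\rho_0$ with $\rho_0$ small, then $|y|\le2\rho_0$. Put

$$\ell=\ell_1+i\ell_2=\chi^{-1}\log(1+\chi y).$$

Then

$$y=\ell+\tfrac12\chi\ell^2+O(|\ell|^3),\qquad \dot\ell=p-\frac{1-e^{-\chi\ell}}{\chi}=p-\ell+\tfrac12\chi\ell^2+O(|\ell|^3).$$

Since $p$ is real, it does not appear in $\dot\ell_2$. With $U=\operatorname{Im}y-\ell_2-2\ell_2^2$, we obtain

$$\operatorname{Im}w_p-\dot U=\operatorname{Im}(\chi\ell^2)-4\ell_2^2+O(|\ell|^3)=-(\ell_1-\ell_2)^2-2\ell_2^2+O(|\ell|^3).$$

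Fix $\rho_0\le1/C_1$ so small that this is nonpositive. Then $J_p(t)\le U(t)$, which is bounded uniformly over all $|p|\le\rho_0$.

*Part ii.* Let $0<\delta\le\rho_0/R$ and $\varepsilon=\delta^2/10$. Put

$$G_e(s)=\kappa^\top(sI-M_0)^{-1}\beta=-ir/s+H(s).$$

We seek $\lambda$ with

$$\delta^2G_e(\lambda)G_e(\lambda-2i)=1.$$

Substitute $\lambda=r\tau$ and note that $H(-2i)=(3+i)/5$. At $r=0$ the equation has the simple root

$$\tau_0=\frac{-i\delta^2H(-2i)}{1-\delta^2H(0)H(-2i)},\qquad \operatorname{Re}\tau_0=\frac{\delta^2}{5}+O(\delta^4).$$

Fix $\delta$ so small that $\operatorname{Re}\tau_0>\varepsilon$. By the implicit function theorem, we can fix $r\le\varepsilon/(2C_1)$ and a root $\lambda$ with $\operatorname{Re}\lambda>\gamma:=r\varepsilon$. Define

$$\xi_0=(\lambda I-M_0)^{-1}\beta,\qquad \xi_1=\delta G_e(\lambda)\,((\lambda-2i)I-M_0)^{-1}\beta.$$

These vectors satisfy

$$M_0\xi_0+\delta\beta\kappa^\top\xi_1=\lambda\xi_0,\qquad M_0\xi_1+\delta\beta\kappa^\top\xi_0=(\lambda-2i)\xi_1.$$

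They are linearly independent. Indeed, the ratio of the entries of $(sI-M_0)^{-1}\beta$ is a nonzero multiple of the injective function $s/(s+1)$. Set

$$Z_\pm=\tfrac12(\xi_0\pm\xi_1)(\xi_0\pm\xi_1)^*\succeq0,\qquad Z=Z_++Z_-=\xi_0\xi_0^*+\xi_1\xi_1^*\succ0.$$

The two vector identities give

$$\sum_\pm\big(M(\pm\delta)Z_\pm+Z_\pm M(\pm\delta)^*\big)=2(\operatorname{Re}\lambda-\gamma)Z\succ0.\tag{7}$$

*Part iii.* By (7), for a small $T>0$ the matrices $\Psi_\pm=e^{TM(\pm\delta)}$ satisfy

$$\Psi_+Z_+\Psi_+^*+\Psi_-Z_-\Psi_-^*\succ Z_++Z_-.\tag{8}$$

This inequality is preserved under small changes of $\Psi_\pm$. Replace the constants $\pm\delta$ by trapezoidal pulses $p_\pm$ of height $\pm\delta$ that vanish outside $(0,T)$ and have slopes $\pm\delta\nu_0$. Fix $\nu_0\ge1/\rho_0$ so large that their transition matrices still satisfy (8).

Put $L=\rho_0\nu_0$ and take $\Omega\in(2\pi/T)\mathbb Z$ large. By Lemma 1, the real transition matrices $\Phi_\pm=\Phi_{p_\pm}(T)$ of (5) satisfy (8) as well.

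Suppose that $\mathcal K$ satisfies Definition 2 on $\mathcal P(\delta,\nu_0)$. Both pulses start and end at zero, so $\Phi_\pm^\top\mathcal K(0)\Phi_\pm\preceq\mathcal K(0)$. Multiplying by $Z_\pm$, taking traces and adding contradicts (8). Thus $\rho_{\rm Q}(\nu_0)\le\delta$. On the other hand, Part i and (S) give $\rho_\star(\nu_0)\ge\rho_0$. Scaling $b$ and time proves the CT statement.

For all small $h$, the Euler transition matrices over $\lceil T/h\rceil$ steps also satisfy (8), and (S) still applies. The same argument proves the DT statement with $\nu=h\nu_0$. □

**Remark 1.** A real modulation at frequency $\Delta$ excites two sidebands equally. Their joint effect is stabilizing, because $\operatorname{Im}H(i\Delta)+\operatorname{Im}H(-i\Delta)=-2/(1+\Delta^2)$. Part ii shows that a quadratic certificate must also withstand one sideband alone, and $\operatorname{Im}H(-2i)>0$. The distinction between symmetric and asymmetric spectra is familiar from the theory of quantum noise [14].

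## V. Inapproximability of the margin

Theorem 1 leaves room for tests of another kind. To exclude them, we encode the NP-complete clique problem in the sign of $J_p$ for small $p$. We use a variant of the Motzkin–Straus formula [15], as was done for matrix polytopes in [11], [12]. The idea that a quartic term makes local optimality hard is due to Murty and Kabadi [16].

### A. Encoding a graph in a scalar filter

Consider a graph with vertices $1,\dots,N$ and edge set $\mathcal E$, and let $3\le k\le N$. In this section, $C$ denotes numbers of the form $2^{\pi(N)}$. The polynomial $\pi$ is independent of the graph and may change from line to line.

**Lemma 2 (Graph filter).** One can compute in polynomial time a realization of $H$, of order $O(N^2)$ with entries in $\mathbb Q+i\mathbb Q$, and an integer $C_2$ with $C_1\le C_2\le C$, such that:

(a) If the graph has no clique of size $k$, then $J_p(t)\le0$ for all $t\ge0$ and all measurable $|p|\le1/C_2$.

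(b) If it has one, then for each $0<\rho\le1/C_2$ some $p\in\mathcal P(\rho,1)$ satisfies $\liminf_{t\to\infty}J_p(t)/t\ge\rho^4/C_2$.

*Proof:* We i) define a quadratic form; ii) construct $H$; iii) derive an energy identity; iv) prove (a); and v) prove (b).

*Part i.* Choose a rational $g$ with $O(\log N)$ bits such that

$$\frac1{2(k-1)}<g^2-2<\frac1{2(k-2)}.$$

For $x\in\mathbb R^N_{\ge0}$, put

$$q_0(x)=\tfrac12\sum_jx_j^2+4\sum_{j<l}x_jx_l,\qquad q(x)=2g^2\sum_{\{j,l\}\in\mathcal E}x_jx_l-q_0(x).$$

On the unit simplex, $q_0=2-\frac32\sum_jx_j^2\in[\frac12,2]$. Hence $q$ is convex along any transfer of mass between nonadjacent vertices, and some maximizer is supported on a clique. On a clique, $q=g^2-2-(g^2-\frac32)\sum_jx_j^2$. If $k^*$ is the clique number, the maximum over the simplex is therefore

$$\frac{(g^2-2)(k^*-1)-\frac12}{k^*}.$$

This is positive if $k^*\ge k$ and negative otherwise. Let $D$ be the denominator of $g$ and put $\mu=1/(4ND^2)$. It follows that

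$$\begin{aligned}k^*<k&\ \Longrightarrow\ q(x)\le-\mu q_0(x)\ \text{ for all }x\ge0,\\ k^*\ge k&\ \Longrightarrow\ q(x)\ge\mu q_0(x)\ \text{ for some }x\text{ in the simplex}.\end{aligned}\tag{9}$$

*Part ii.* Let $\Delta_j=4^j\Lambda$, where the positive integer $\Lambda$ is chosen below. Let $\mathcal N$ consist of the $N^2$ numbers $2\Delta_j$ and $\Delta_l\pm\Delta_j$, $j<l$. Expansions in base four show that they are distinct positive multiples of $\Lambda$, different from every $\Delta_j$. Define

$$a(s)=\prod_j(s^2+\Delta_j^2),\qquad d=(s+1)a+sa',\qquad S=\frac ad,\qquad Y=\frac{a+a'}d.$$

On the imaginary axis, $a$ is real and $a'$ is imaginary. Direct calculation gives

$$sY+S=1,\qquad\operatorname{Re}Y(i\omega)=|S(i\omega)|^2,\qquad\frac YS=1+\frac{a'}a,\qquad\frac1{sS}=1+\frac1s+\frac{a'}a.\tag{10}$$

Here $a'/a=\sum_{j,\pm}(s\pm i\Delta_j)^{-1}$. Thus the last expression in (10) has real part at least one in the closed right half-plane, away from its poles $0,\pm i\Delta_j$. Since $d$ is nonzero at those points, $d$ is Hurwitz. Also,

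$$1\le|\omega S(i\omega)|^{-2}\le1+(2N+1)^2/\Lambda^2\qquad(\omega\in\mathcal N).$$

For $\omega\in\mathcal N$, let $\iota(\omega)=1$ if $\omega=\Delta_j+\Delta_l$ with $\{j,l\}\in\mathcal E$, and $\iota(\omega)=0$ otherwise. Interpolation at $\pm i\mathcal N$ gives a real, strictly proper $W$ with denominator $(s+1)^{2N^2}$ such that $X:=SW$ satisfies

$$X(i\omega)=ig\,\iota(\omega)/\omega^2\qquad(\omega\in\mathcal N).$$

The required filter is

$$H=-iY+X.$$

Put $\Pi_\theta(\omega)=\omega^2\big(\theta^{-1}|W(i\omega)|^2-|S(i\omega)|^2\big)$. On $\mathcal N$, this equals $\theta^{-1}g^2\iota|\omega S|^{-2}-|\omega S|^2$. Choose $\Lambda\le C$ and $\theta\in[\frac12,1-1/C]$ so that $\Pi_\theta$ and $\Pi_1$ are within $\mu/4$ of $g^2\iota-1$ on $\mathcal N$.

The filters $S,Y,W,X$ have Hurwitz realizations with rational entries of polynomial bit length. For such a matrix $F$, Cramer's rule bounds the solution of $F^\top P+PF=-I$ by $C$, while $P\succeq I/(2\|F\|)$. Hence $\|e^{Ft}\|\le Ce^{-t/C}$. This gives $C_0,C_1\le C$. It also bounds by $C$ the $L_1$ norms of the impulse responses and the derivative of $\Pi_\theta$ near $\mathcal N$. So there is $\eta\in[1/C,1/10]$ with

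$$|\Pi_\theta(\omega)-(g^2\iota(\omega_0)-1)|\le\mu/2\qquad(\omega_0\in\mathcal N,\ |\omega-\omega_0|\le4\eta).\tag{11}$$

*Part iii.* Let $w=u+iv$ with $u,v$ real, and suppose that $1+Hw$ never vanishes. The quotient $w/(1+Hw)$ is real exactly when $\operatorname{Im}w=\operatorname{Im}(\bar w\,Hw)$, that is, when

$$v=-u\,Yu-v\,Yv+u\,Xv-v\,Xu.\tag{12}$$

Integrating and using (10) gives

$$\int v=-\|Su\|^2-\|Sv\|^2+\langle u,(X-X^*)v\rangle.\tag{13}$$

This holds for bounded signals of compact support on $\mathbb R$. It also holds for periodic signals in steady state, with integrals replaced by means.

*Part iv.* Assume $k^*<k$ and $|p|\le\rho\le1/C$. Set $p=0$ outside $[0,t]$. Then $w=w_p$ satisfies $\|w\|_\infty\le2\rho$, and $J_p(t)=\int_{\mathbb R}v$ by causality. Put

$$e=Su,\qquad y=Yu,\qquad Q(f)=\theta^{-1}\|Wf\|^2-\|Sf\|^2.$$

Since $|X-\bar X|\le2|S||W|$ on the axis, the last term of (13) is at most $2\|e\|\|Wv\|$. Hence

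$$J_p(t)\le-(1-\theta)\|e\|^2+Q(v).\tag{14}$$

To estimate $v$, we use the Sobolev $H^{-1}$ norm $\|f\|_-=\|(s+1)^{-1}f\|$. Both $\|f\|_-$ and $\|\dot f\|_-$ are at most $\|f\|$. For $T\in\{S,Y,W,X\}$, strict properness gives

$$\|Tf\|\le C\|f\|_-,\qquad\|f_1\,Tf_2\|_-\le C\|f_1\|_-\|f_2\|_\infty.$$

For the second bound, note that $Tf_2$ and its derivative are bounded by $C\|f_2\|_\infty$. Multiplication by $Tf_2$ is therefore bounded on $H^1$, and by duality on $H^{-1}$.

By (10), $u=\dot y+e$. Thus (12) reads $v+y\dot y=-ye-v\,Yv+u\,Xv-v\,Xu$, and

$$\|v+y\dot y\|_-\le C\rho\,(\|e\|+\|v\|_-).\tag{15}$$

Next, obtain $\alpha_j$ from $y$ by the trapezoidal Fourier multiplier that equals one within $\eta$ of $\Delta_j$ and vanishes beyond $2\eta$. Its kernel is a modulated de la Vallée Poussin kernel, of $L_1$ norm at most three [17]. Hence $\|\alpha_j\|_\infty\le C\rho$. Put $y_0=2\sum_j\operatorname{Re}\alpha_j$.

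The Fourier transforms satisfy $\hat y=(1+a'/a)\hat e$, and the poles of $a'/a$ are simple. Therefore

$$\|y-y_0\|\le C\|e\|,\qquad\|\dot\alpha_j-i\Delta_j\alpha_j\|\le C\|e\|.\tag{16}$$

Define

$$\phi=\tfrac12y_0^2-\sum_j|\alpha_j|^2=\sum_j\operatorname{Re}\alpha_j^2+2\sum_{j<l}\operatorname{Re}(\alpha_l\alpha_j)+2\sum_{j<l}\operatorname{Re}(\alpha_l\bar\alpha_j).\tag{17}$$

The derivative of $|\alpha_j|^2$ is $2\operatorname{Re}[\bar\alpha_j(\dot\alpha_j-i\Delta_j\alpha_j)]$. So (16) gives $\|y\dot y-\dot\phi\|_-\le C\rho\|e\|$. Combine this with (15) and $\|v\|_-\le\|v+\dot\phi\|_-+\|\phi\|$. For $\rho\le1/C$ we obtain $\|v+\dot\phi\|_-\le C\rho(\|e\|+\|\phi\|)$, and hence

$$Q(v)\le Q(\dot\phi)+C\rho\,(\|e\|^2+\|\phi\|^2).\tag{18}$$

The $N^2$ terms on the right of (17) have disjoint spectra. Each spectrum lies within $4\eta$ of one pair $\pm\omega_0$ with $\omega_0\in\mathcal N$. With $x_j=|\alpha_j|^2$, the squared norms of these terms are $\frac12\int x_j^2$, $2\int x_jx_l$ and $2\int x_jx_l$, respectively. Thus $\|\phi\|^2=\int q_0(x)$. By (11) and (9),

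$$Q(\dot\phi)\le\int q(x)+\tfrac\mu2\|\phi\|^2\le-\tfrac\mu2\|\phi\|^2.$$

Together with (14) and (18), this gives

$$J_p(t)\le-(1-\theta-C\rho)\|e\|^2-(\tfrac\mu2-C\rho)\|\phi\|^2.$$

The right side is nonpositive for $\rho\le1/C_2$ with a suitable $C_2\le C$. This proves (a).

*Part v.* Assume $k^*\ge k$ and take $x$ from (9). We now work with $2\pi$-periodic signals. Put $\alpha_j=\sqrt{x_j}\,e^{i\Delta_jt}$ and $y_0=2\sum_j\operatorname{Re}\alpha_j$, and define $\phi$ by (17). Then

$$y_0\dot y_0=\dot\phi,\qquad Y\dot y_0=y_0,\qquad S\dot y_0=X\dot y_0=X^*\dot y_0=0.$$

Let $u_2$ be the real trigonometric polynomial obtained from $\dot\phi$ by the multiplier $-X/|S|^2$ on $\pm\mathcal N$. Put $u=\delta\dot y_0+\delta^2u_2$.

For $\delta\le1/C$, the right side of (12) is a contraction in $v$ on a ball of radius $C\delta^2$ in the real periodic $C^1$ functions. Its fixed point satisfies $\|v+\delta^2\dot\phi\|_\infty\le C\delta^3$. With $w=u+iv$, the signal $p=w/(1+Hw)$ is real by Part iii, and $|p|,|\dot p|\le C\delta$.

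On $\pm\mathcal N$ we have $X-X^*=2X$. By (13), the mean of $v$ is therefore within $C\delta^5$ of

$$\delta^4\big(-\|Su_2\|^2-\|S\dot\phi\|^2-2\langle u_2,X\dot\phi\rangle\big)=\delta^4\big(\|W\dot\phi\|^2-\|S\dot\phi\|^2\big).$$

By the bound on $\Pi_1$ and (9), the last bracket is at least $q(x)-\frac\mu2q_0(x)\ge\mu/4$. So the mean of $v$ is at least $\mu\delta^4/8$ for $\delta\le1/C$.

The loop (3) is exponentially stable for $|p|\le1/C_1$, as shown in the Appendix. Hence $w_p-w$ decays exponentially. Taking $\delta=\rho/C$ and enlarging $C_2$ proves (b). □

### B. Hardness in continuous and discrete time

**Theorem 2 (Inapproximability).** Given a graph on $N$ vertices and integers $3\le k\le N$ and $m\ge1$, one can construct, in time polynomial in $N$ and $m$, a rational CT system (1) with $A$ Hurwitz such that

$$\rho_\star(1)\ge1\ \text{ if there is no clique of size }k,\qquad\rho_\star(1)\le2^{-m}\ \text{ otherwise}.$$

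Its order is $O(N^2)$ and does not depend on $m$. The same holds in DT, with $A$ Schur and with the rate $1$ replaced by a rational rate that the construction provides.

Consequently, for every fixed polynomial $\pi$ and binary-coded data, approximating $\rho_\star$ within a factor $2^{\pi(n)}$ is NP-hard. This holds in CT for $\nu=1$, and in DT when $\nu$ is part of the input.

*Proof:* Take $H$ from Lemma 2 and put

$$\rho_0=\frac1{C_2},\quad\varepsilon=\frac{(2^{-m}\rho_0)^4}{2C_2},\quad r=\frac\varepsilon{2C_2},\quad\gamma=r\varepsilon,\quad L=1,\quad\Omega=r^{-2},\quad h=r^6.$$

These numbers have polynomial bit length and satisfy the conditions of Lemma 1.

If there is no clique of size $k$, then (a) and (S) show that (5) is stable on $\mathcal P(\rho_0,1)$. Otherwise, (b) and (U) give an unbounded solution for some $p\in\mathcal P(2^{-m}\rho_0,1)$. Multiplying $b$ by $\rho_0$ proves the CT claim. The Euler discretization proves the DT claim with $\nu=h$. Its nominal matrix is Schur by (6) with $p=0$.

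For $m>2\pi(n)$, an approximation within $2^{\pi(n)}$ separates the two cases. □

**Remark 2.** The construction uses very lightly damped modes and exponentially large or small numbers. Strong NP-hardness is not claimed.

## VI. A guarantee for the affine test

### A. A necessary frequency condition

Put $\bar n=n+5$ and $\Gamma=24\bar n^2$.

**Lemma 3 (Parametric resonance).** If a CT system (1) is stable on $\mathcal P(\rho,\nu)$ with $0<\nu\le\infty$, then

$$\rho\,|G(i\omega)|\le\Gamma\max\{1,\omega/\nu\}\qquad(\omega\ge0).\tag{19}$$

*Proof:* Scale $b$ so that $\rho=1$. Stability for constant gains shows that $G$ takes no real value of modulus at least one in the closed right half-plane. This settles $\omega=0$. For $\omega>0$, we i) find an odd harmonic at which $G$ is moderate; and ii) use it to build a periodic solution.

*Part i.* We use the harmonic-function proof of Kolmogorov's weak-type inequality [17]. The principal root $\psi=\sqrt{1-G^2}$ has positive real part in the right half-plane, and $0<\psi\le1$ on the positive real axis.

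Let $a=3.5\bar n$. The bounded harmonic function $\operatorname{Re}[\psi/(\psi+a)]$ is nonnegative. It is at least $\frac12$ wherever $|\psi|\ge a$, and in particular wherever $|G|>4\bar n$. At $s=\bar n\omega$ it is at most $1/a$. By Poisson's formula, the set

$$\{\xi\in[0,\bar n\omega]:|G(i\xi)|>4\bar n\}$$

has length at most $2\pi\bar n\omega/a<2\omega$.

Suppose that $|G(ik\omega)|>4\bar n$ for all $k=3,5,\dots,2\lfloor n/2\rfloor+5$. Each of the $\lfloor n/2\rfloor+1$ gaps between these frequencies then contains two roots of $|G(i\xi)|^2=16\bar n^2$, counted with multiplicity. This is impossible, because the equation has degree at most $n$ in $\xi^2$. So some odd $k\in[3,\bar n]$ satisfies $|G(ik\omega)|\le4\bar n$.

*Part ii.* Write $G_j=G(ij\omega)$ and suppose that (19) fails. Then $|G_1|\ge6k|G_k|$. Choose $\zeta$ with $|\zeta|=1$ and $\operatorname{Re}[(G_1-\operatorname{Re}G_k)\zeta]=0$. With $\tau=\omega t$, apply the input

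$$w=\operatorname{Re}(\zeta e^{i\tau})-\operatorname{Re}\zeta\,\cos k\tau.$$

This input and the steady-state output $z$ of $G$ satisfy

$$\frac w{\sin\tau}=-\operatorname{Im}\zeta+D_1\operatorname{Re}\zeta,\qquad\frac z{\sin\tau}=-\operatorname{Im}(G_1\zeta)+(D_1\operatorname{Re}G_k+D_2\operatorname{Im}G_k)\operatorname{Re}\zeta,$$

where

$$D_1=\frac{\cos\tau-\cos k\tau}{\sin\tau},\qquad D_2=\frac{\sin k\tau}{\sin\tau}.$$

As $k$ is odd, these are trigonometric polynomials of degree $k-1$, with $|D_1|\le k-1$ and $|D_2|\le k$. Hence $|w/\sin\tau|\le k$. In $z/\sin\tau$, the first term has modulus at least $|G_1|-|G_k|$ and the second at most $|G_1|/3$. So $|z/\sin\tau|\ge|G_1|/2$.

The quotient $p=w/z$ is therefore smooth. Bernstein's inequality bounds the derivative of a trigonometric polynomial by its degree times its supremum, and gives

$$|p|\le2k/|G_1|\le1,\qquad|\dot p|\le4k^2\omega/|G_1|\le\nu.$$

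This admissible gain has a nonzero periodic solution, which contradicts stability. □

### B. Negative imaginary plants

The sign condition below is the negative imaginary property [18]. The certificate is of the classical Popov type for rate-bounded gains [19], [20]. Our contribution is its comparison with the exact margin.

**Theorem 3 (Guarantee at every positive rate).** Consider a CT system (1) with $A$ Hurwitz, $c^\top b=0$, and $\operatorname{Im}G(i\omega)\le0$ for all $\omega\ge0$. Then

$$\rho_{\rm A}(\nu)\le\rho_\star(\nu)\le96(n+5)^2\rho_{\rm A}(\nu)\qquad(0<\nu\le\infty).$$

For $\nu=\infty$, only the Hurwitz assumption is needed.

*Proof:* Let (1) be stable on $\mathcal P(\rho,\nu)$, and put $\varrho=\rho/(4\Gamma)$. We i) derive a frequency inequality; and ii) use it to solve (2) at level $\varrho$.

*Part i.* For real $|q|\le\rho/2$, the system with nominal matrix $\mathcal A(q)$ is stable on $\mathcal P(\rho/2,\nu)$. Its transfer function is $G/(1-qG)$. Wherever $G(i\omega)\ne0$, Lemma 3 gives

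$$|G(i\omega)^{-1}-q|\ge2\varrho\min\{1,\nu/\omega\}.\tag{20}$$

We claim that

$$1-2\varrho^2|G(i\omega)|^2-\frac{2\varrho}\nu\,\omega\operatorname{Im}G(i\omega)>0\qquad(0\le\omega\le\infty).\tag{21}$$

At infinity the left side equals one, since $c^\top b=0$. If $2\varrho^2|G|^2<1$, the sign condition proves (21).

Otherwise $|G^{-1}|\le\sqrt2\,\varrho$, and we may take $q=\operatorname{Re}G^{-1}$ in (20). This forces $\omega>\nu$ and $\omega\operatorname{Im}G^{-1}\ge2\varrho\nu$. Since $-\operatorname{Im}G=|G|^2\operatorname{Im}G^{-1}$, the left side of (21) is then at least $1+2\varrho^2|G|^2$.

For $\nu=\infty$ the second case cannot occur and the last term of (21) is absent. Neither $c^\top b=0$ nor the sign condition is then used.

*Part ii.* The strict Kalman–Yakubovich–Popov lemma [21] states the following for Hurwitz $A$. Let $\sigma(x,w)$ be a real quadratic form whose Hermitian extension is positive at $((i\omega I-A)^{-1}b,1)$ for all $\omega\in\mathbb R\cup\{\infty\}$. Then some symmetric $K_0$ satisfies

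$$2x^\top K_0(Ax+bw)<\sigma(x,w)\qquad\text{for all }(x,w)\ne0.$$

By (21), the lemma applies to

$$\sigma(x,w)=w^2-2\varrho^2(c^\top x)^2+\frac{2\varrho}\nu\,w\,c^\top Ax.$$

Put $K_1=-(\varrho/\nu)cc^\top$. Then $K_1b=0$, so the partial-convexity condition in (2) holds. For $x\ne0$, $|u|\le\varrho$ and $|v|\le\varrho\nu$, the choice $w=uc^\top x$ gives

$$x^\top\big[\mathcal A(u)^\top\mathcal K(u)+\mathcal K(u)\mathcal A(u)+vK_1\big]x<\Big(u^2-2\varrho^2-\frac{\varrho v}\nu\Big)(c^\top x)^2\le0.$$

For $\nu=\infty$, the terms with $1/\nu$ are omitted. Hence $\rho_{\rm A}(\nu)\ge\rho/(4\Gamma)$, and letting $\rho\uparrow\rho_\star(\nu)$ completes the proof. □

## VII. Examples

Consider a structure with one varying spring,

$$M\ddot q+D\dot q+(K-p(t)\,ll^\top)q=0,\qquad M,K\succ0,\quad D\succeq0,$$

that is asymptotically stable for $p=0$. Here $G(s)=l^\top(Ms^2+Ds+K)^{-1}l$ and $c^\top b=0$. With $f=(K-\omega^2M+i\omega D)^{-1}l$, we have

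$$\operatorname{Im}G(i\omega)=-\omega f^*Df\le0\qquad(\omega\ge0).$$

So Theorem 3 applies, however light the damping. This covers the CT mass-spring-damper benchmark of [1], which is discretized in [2], when the damping coefficient is fixed.

For comparison, the plant of Theorem 1 is, before scaling,

$$G(s)=\frac{2r\Omega}{(s+\gamma)^2+\Omega^2}+\frac{2(s+\gamma+1+\Omega)}{(s+\gamma+1)^2+\Omega^2}.$$

It has two modes with the same frequency and very different damping, and it is not negative imaginary.

Its resonance is necessarily fast relative to $\nu$. Indeed, Part ii of the proof of Theorem 3 with $\sigma=w^2-\varrho^2(c^\top x)^2$ and $K_1=0$ gives the circle bound $\rho_{\rm A}\ge1/\|G\|_\infty$. If $|G|$ peaks at $\omega_0$, Lemma 3 then yields

$$\rho_\star(\nu)/\rho_{\rm A}(\nu)\le\Gamma\max\{1,\omega_0/\nu\}.$$

In CT and for fixed order, a large loss therefore requires slow variation, which is the situation that rate bounds are meant to exploit.

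## VIII. Conclusion

For one rate-bounded gain, neither richer parameter dependence nor a sharper relaxation gives quadratic Lyapunov functions a bounded loss, already in order four. Unless P = NP, no polynomial-time test achieves a factor $2^{\mathrm{poly}(n)}$ for general plants. A uniform guarantee thus needs an assumption on the plant. For CT negative imaginary plants of relative degree at least two, the affine partial-convexity test already provides one. We have not determined whether order four is minimal, whether the exponent two in Theorem 3 is sharp, or whether Theorem 3 has a DT counterpart.

## Appendix: Proof of Lemma 1

All constants implied by $O(\cdot)$ are bounded by fixed polynomials in $C_0$. The number $C_1$ is chosen large enough to dominate them.

*Discretization.* Interpolate the Euler iterates linearly. On $[jh,(j+1)h]$,

$$x(t)=[I+(t-jh)\mathcal A(p(jh))]\,x(jh).$$

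Since $\|\mathcal A(p)\|=O(\Omega)$, this gives

$$\dot x=\mathcal A(p(t))x+O\big(h(\Omega^2+L)\big)\|x\|.$$

In both CT and DT, $x$ therefore satisfies (5) up to an error $O(r^2)\|x\|$.

*Averaging.* Put $\xi=e^{-i\Omega t}x$, and define the real-linear map

$$B(t)\xi=e^{-2i\Omega t}\beta\,\overline{\kappa^\top\xi}.$$

Equation (5) becomes $\dot\xi=(M(p)+pB)\xi$. We apply the standard near-identity transformation of averaging theory [22],

$$\tilde\xi=\xi+\frac p{2i\Omega}B\xi.$$

Since $\dot B=-2i\Omega B$ and $|\dot p|\le L$, the term $pB\xi$ cancels. In CT we get

$$\dot{\tilde\xi}=M(p)\tilde\xi+O(L/\Omega)\|\tilde\xi\|.$$

Gronwall's inequality now proves the convergence statement. In both CT and DT, the total error is $O(r^2)\|\tilde\xi\|$, and $\|\tilde\xi\|$ is within a factor two of $\|x\|$.

*The slow mode.* Write $\tilde\xi=(\sigma,f)$ as in (4), and put $\zeta=f/\sigma$. As long as $\|\zeta\|\le1$,

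$$\dot\sigma/\sigma=-\gamma-irp(1+c_H^\top\zeta)+O(r^2),\tag{22}$$

$$\dot\zeta=(F+p\,b_Hc_H^\top)\zeta+p\,b_H+O(r).\tag{23}$$

For $|p|\le1/C_1$, Gronwall's inequality bounds the transition matrix of $F+p\,b_Hc_H^\top$ over any interval of length $t$ by $C_0e^{-t/(2C_0)}$. Let $\zeta_0$ solve (23) without its error term, with $\zeta_0(0)=0$. Then $w_p=p(1+c_H^\top\zeta_0)$ and $\|\zeta_0\|\le\frac14$.

If $\|\zeta(0)\|\le1/(4C_0)$, variation of constants gives

$$\|\zeta(t)-\zeta_0(t)\|\le\tfrac14e^{-t/(2C_0)}+O(r)\le\tfrac12.$$

By continuity, $\|\zeta\|\le\frac34$ for all time, and by (22), $\sigma$ never vanishes. Integrating the real part of (22) gives

$$\log\frac{\|\tilde\xi(t)\|}{\|\tilde\xi(0)\|}=rJ_p(t)-\gamma t+O(1+r^2t).$$

This holds for every nonzero initial state in the cone $\|f\|\le|\sigma|/(4C_0)$, which proves the lower bound on $\|\Phi_p(t)\|$ in (6).

Finally, adding $4C_0+1$ to the first entry of any unit vector places it in this cone. Every unit vector is thus a difference of two cone vectors of norm $O(1)$. Linearity proves the upper bound. □
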